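# Lossless Robustness Certification by Layerwise Lipschitz Networks in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network whose layers are all nonexpansive certifies its own robustness: its output margin bounds the distance to the decision boundary from below. This paper determines, up to polylogarithmic factors, what this constraint costs in network size when the input dimension is fixed. For $\ell_\infty$, $\ell_1$, and every other rational polyhedral norm, any classifier can be converted into a layerwise 1-Lipschitz network that certifies radius $r-\delta$ wherever the classifier is robust at radius $r$. The size of this network exceeds the Boolean circuit size of the classifier by a factor polylogarithmic in $1/\delta$. Likewise, the size needed to approximate any individual 1-Lipschitz function equals its circuit complexity up to polylogarithmic factors, with no slack in the Lipschitz constant. We also show that in dimension at least two such a conversion exists for the $\ell_p$-norm only if $p\in\{1,\infty\}$, and that it cannot preserve the predictions at nonrobust points unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

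## I. Introduction

The predictions of neural networks can often be changed by small perturbations of the input [1], and deciding whether this can happen at a given point is NP-hard [2]. A standard remedy is to make every layer nonexpansive. The network is then 1-Lipschitz, and an output of modulus $r$ proves that no perturbation of norm less than $r$ changes its sign [3]. We call such networks *certified*. A recent survey is [4].

The theory of certified networks began with the observation that norm-constrained ReLU networks cannot even approximate the absolute value [5]. Anil, Lucas, and Grosse [6] showed that maximum and minimum units restore universality: every 1-Lipschitz function can then be approximated. Tanielian, Sangnier, and Biau [7] gave size bounds that, in fixed dimension, are polynomial in the inverse accuracy or in the number of linear pieces of the target. González-Sanz, Kunkel, and Langer [8] proved that the classical Hölder rate survives layerwise constraints. Zhang, Jiang, He, and Wang [9] related certified networks on Boolean inputs to Boolean circuits, and Leino [10] identified the capacity of piecewise linear networks as an obstacle to tight certification.

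These results leave a basic question open. *If a small robust classifier exists, is there a small certified network with the same robust radius?* Universality supplies a certified network that loses only $\delta$ in radius, but the generic constructions have size polynomial in $1/\delta$, however simple the classifier is. Counting linear pieces does not help, since a small deep network can have exponentially many. Rescaling the weights of a given network preserves its size, but divides its margin by the product of its layer norms.

We answer the question affirmatively in every fixed dimension $d$, for every rational polyhedral norm. Suppose that the unit ball has $D$ facets, so that $D=2d$ for $\ell_\infty$, and that a circuit of size $S$ evaluates the classifier on inputs of precision $2^{-n}$. We construct a certified network of size $O(n^DS)$ with margin $r-O(2^{-n})$ at every $r$-robust point (Theorem V.1). This rests on a statement about functions: a 1-Lipschitz function with circuits of size $S$ has certified approximants of size $O(n^{D-1}S)$ and error $O(2^{-n})$ (Theorem IV.1). To our knowledge, no bound of this kind was known for any $d$. The constants grow very rapidly with $D$, and we make no claim about growing dimension.

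*Outline of the paper.* Section II defines certified networks and collects four elementary constructions. Section III contains the main construction, for functions that preserve order and commute with the addition of constants. Section IV transfers it to Lipschitz functions, and Section V to robust classifiers. Section VI proves the two impossibility results. The Appendix treats the evaluation of networks by circuits.

*Notation.* Inequalities between vectors and the floor function are understood coordinatewise. We write $\mathbf 1$ for the all-ones vector, and $\min p$, $\max p$, $\bar p$ for the smallest coordinate, the largest coordinate, and the mean of a vector $p$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. We set $\Gamma_n:=2^{-n}\mathbb Z^d\cap[0,1]^d$ for $n\ge1$. Logarithms are to base 2. Constants $C$, and those implicit in $O(\cdot)$, depend only on the dimension and the norm and may change between occurrences.

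## II. Setup and basic calculus of certified networks

We first fix the architecture.

**Definition II.1.** A *nonexpansive network* is a directed acyclic graph with designated input and output nodes, in which every node other than an input computes from its predecessors one of
$$\max(u_1,u_2),\qquad \min(u_1,u_2),\qquad b+\sum_k w_ku_k\quad\text{with }\sum_k|w_k|\le1 .$$
Given a norm on $\mathbb R^d$, a *certified network* $\Psi$ is a nonexpansive network with one output whose inputs are linear forms $\langle a,x\rangle$ with $\|a\|_*\le1$. These forms are its *first layer*. The *size* $\mathcal M(\Psi)$ is the number of nodes and edges.

By induction over the nodes,
$$|\Psi(x)-\Psi(x')|\le\max_{a\text{ in the first layer}}|\langle a,x-x'\rangle|\le\|x-x'\|. \tag{1}$$
Dividing all biases by $\lambda>0$ turns $\Psi$ into a certified network for $x\mapsto\Psi(\lambda x)/\lambda$. We may therefore change the unit of length freely.

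**Remark II.2.** This is the architecture of [6, Theorem 3], with skip connections allowed. By copying values from layer to layer, a network of size $M$ and depth $L$ can be put into strictly layered form with $O(ML)$ nonzero weights.

A *circuit* is a Boolean circuit with NOT gates and binary AND and OR gates. Its size counts gates, inputs, and outputs. Numbers are written in binary, so a circuit of size $S$ that reads an $n$-bit number has $S\ge n$. Addition, comparison, and multiplication or division by a fixed integer have circuits of linear size.

A nonexpansive network cannot amplify. A bit will thus be represented by two numbers on opposite sides of a reference level, and we must keep track of their distance from that level. Representing a bit together with its complement is the usual double-rail technique of monotone circuit complexity [11].

**Definition II.3.** Let $\mu\in\mathbb R$ and $H>0$. A pair $(\beta^0,\beta^1)$ is a *$(\mu,H)$-signal* for $b\in\{0,1\}$ if $\beta^b\ge\mu+H$ and $\beta^{1-b}\le\mu-H$. Signals for a string or an integer are signals for each of its bits.

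A $(\mu,H)$-signal is also a $(\mu',H')$-signal whenever $|\mu-\mu'|+H'\le H$.

**Lemma II.4.** *For every circuit of size $S$ there is a nonexpansive network of size $O(S)$ that, for all $\mu$ and $H$, maps $(\mu,H)$-signals for the input to $(\mu,H)$-signals for the output.*

*Proof.* Negation swaps the two entries. The conjunction of $(\alpha^0,\alpha^1)$ and $(\beta^0,\beta^1)$ is $(\max(\alpha^0,\beta^0),\min(\alpha^1,\beta^1))$. Disjunction is dual. ∎

Signals can choose among real numbers, as long as the chosen number is close to the reference level.

**Lemma II.5.** *Let $u_1,\dots,u_m\in\mathbb R$ and $k\in\{1,\dots,m\}$. Let $(\beta_l^0,\beta_l^1)$ be a $(\mu,H)$-signal for the bit $[l=k]$. Then the* selection
$$s:=\max_l\min(u_l,\beta^1_l)$$
*lies in every interval that contains $u_k$ and meets $[\mu-H,\mu+H]$. In particular, $s=u_k$ if $|u_k-\mu|\le H$.*

*Proof.* We have $\min(u_k,\mu+H)\le s\le\max(u_k,\mu-H)$. Hence $s$ lies between $u_k$ and $\theta$ for every $\theta\in[\mu-H,\mu+H]$. ∎

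The numbers $u_l$ with $l\ne k$ are unrestricted here. We next add an integer, given by signals, to a real number. The statement is phrased with intervals so that no bound on the integer is needed.

**Lemma II.6.** *For positive integers $h$ and $k$ there is a nonexpansive network of size $O(k+\log h)$ with the following property. Its inputs are $w$, $\mu$, and $(\mu,3h)$-signals for a signed $k$-bit integer $\Delta$. If $I$ is an interval containing $w$, and both $I$ and $I+\Delta$ meet $[\mu-h,\mu+h]$, then the output lies in $I+\Delta$.*

*Proof.* Choose $\theta\in I$ and $\theta'\in I+\Delta$ in $[\mu-h,\mu+h]$. If $\Delta>2h$, then $\theta'\le\mu+h\le\theta+\Delta$, so $\mu+h\in I+\Delta$. If $\Delta<-2h$, then likewise $\mu-h\in I+\Delta$.

If $|\Delta|\le2h$, write $\Delta=\sum_{0\le l\le\log(2h)}\sigma_l2^l$ with $\sigma_l\in\{0,\operatorname{sign}\Delta\}$, and put $\Delta_l:=\sum_{i<l}\sigma_i2^i$. Let $w_0:=w$, and let $w_{l+1}$ be selected among $w_l-2^l$, $w_l$, $w_l+2^l$ according to $\sigma_l$. Each interval $I+\Delta_l$ contains the point $\theta+\Delta_l\in[\mu-3h,\mu+3h]$. By Lemma II.5 and induction, $w_l\in I+\Delta_l$, so the last of these numbers lies in $I+\Delta$.

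A final selection chooses among the three cases. Lemma II.4 supplies all the signals required. ∎

It remains to produce signals from a real input. We use the sawtooth construction of Telgarsky [12]. As in [13, Proposition III.2], its amplitude shrinks from step to step, which keeps the weights bounded.

**Lemma II.7.** *For $P>0$ and $n\ge1$ there is a nonexpansive network of size $O(n)$ with the following property. If its inputs are $\mu-z$ and $\mu+z$, where $z\in[\kappa P+H,(\kappa+1)P-H]$, $H>0$, and $\kappa\in\{0,\dots,2^n-1\}$, then it outputs $(\mu,H)$-signals for $\kappa$.*

*Proof.* Put $P_l:=2^{n-l}P$, $s_1:=z-P_1$, and $s_{l+1}:=|s_l|-P_{l+1}$. The minimum and maximum of the pair $(\mu-s_l,\mu+s_l)$ are $\mu-|s_l|$ and $\mu+|s_l|$. Adding $P_{l+1}$ to the first and subtracting it from the second gives the next pair.

Let $\kappa_1,\dots,\kappa_n$ be the digits of $\kappa$, most significant first, and set $\kappa_0:=1$. Note that $z\bmod2P_l$ exceeds $P_l$ exactly when $\kappa_l=1$. Induction on $l$ then gives
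$$s_l=(2\kappa_{l-1}-1)\big((z\bmod 2P_l)-P_l\big),\qquad 1\le l\le n .$$
Since $P_l$ is a multiple of $P$, we have $|s_l|\ge H$. Thus $(\mu-s_l,\mu+s_l)$ is a $(\mu,H)$-signal for $[\kappa_l=\kappa_{l-1}]$. A circuit of size $O(n)$ recovers the digits from these bits. ∎

## III. Realization of topical functions by nonexpansive networks

This section contains the core of the argument. It concerns the following class of functions [14].

**Definition III.1.** A function $F:\mathbb R^D\to\mathbb R$ is *topical* if $p\le p'$ implies $F(p)\le F(p')$, and $F(p+t\mathbf1)=F(p)+t$ for all $t\in\mathbb R$. A function $T:\mathbb Z^D\to\mathbb Z$ is *homogeneous* if $T(p+t\mathbf1)=T(p)+t$ for all $t\in\mathbb Z$. We use the same identity to extend $T$ to $\mathbb Z^D+\mathbb R\mathbf1$.

Suppose that $F_-\le T\le F_+$ on $\mathbb Z^D$, with $T$ homogeneous and $F_\pm$ topical, and write $I(p):=[F_-(p),F_+(p)]$. Then, for all $p,v\in\mathbb Z^D+\mathbb R\mathbf1$,
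$$I(p)-T(v)\quad\text{meets}\quad[\min(p-v),\max(p-v)]. \tag{2}$$
Indeed, $I(p)$ contains $T(p)$ and so is nonempty. Moreover, $F_-(p)-T(v)\le F_-(p)-F_-(v)\le\max(p-v)$, and similarly $F_+(p)-T(v)\ge\min(p-v)$.

The obstacle to simulating a circuit for $T$ is that a digit of the input at scale $2^j$ can be read only with margin $O(2^j)$. It can therefore steer only quantities of that order. Accordingly, we compute the increment of $T$ relative to a corner of the current dyadic cell, and proceed from small cells to large ones. To choose the correct subcell, we compare with values of $T$ on the walls between subcells. Order preservation makes these comparisons valid without any margin, and each wall poses a problem with one variable fewer.

Dyadic splitting combined with induction on the dimension also underlies local filters for monotone and Lipschitz functions [15], [16], and the fan-in reduction for monotone real circuits of Hrubeš and Pudlák [17] is of a similar nature. Those works allow arbitrary computation or arbitrary monotone gates, so the restriction on amplification does not arise there.

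The induction requires a family of functions indexed by a bit string. Put
$$X_n^D:=\{p\in\mathbb R^D:\ p_i-p_D\in\{0,\dots,2^n-1\}\text{ for all }i<D\},$$
and define $K_1:=2$ and $K_D:=2K_{D-1}+3$. In this section, constants depend only on $D$.

**Proposition III.2.** *Let $D,n\ge1$ and $m\ge0$. Let $T_b:\mathbb Z^D\to\mathbb Z$, $b\in\{0,1\}^m$, be homogeneous, and suppose that a circuit of size $S$ computes $T_b(p)$ from $(b,p)$ whenever $\|p\|_\infty\le K_D2^n$. Then there is a nonexpansive network of size $O(n^{D-1}S)$ with the following property. Given $p\in X_n^D$ and $(\bar p,K_D2^n)$-signals for $b$, its output lies in*
$$[F_-(p),F_+(p)]-T_b(0)$$
*for all topical $F_\pm$ with $F_-\le T_b\le F_+$ on $\mathbb Z^D$.*

*Proof.* We use induction on $D$. For $D=1$ the network outputs $p$, which is correct by (2) with $v=0$.

Let $D\ge2$, and put $K:=K_D\ge7$ and $R:=2(DK+1)$. For the analysis, fix $p$, $b$, and $F_\pm$. The network will not depend on them. Write $T:=T_b$, $\mu:=\bar p$, and $y:=(p_i-p_D)_{i<D}$. Note that $\mu$ is computed by a single node. For $0\le j\le n$ define
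$$k^j:=\lfloor2^{-j}y\rfloor,\qquad \xi^j:=2^j(k^j,0)\in\mathbb Z^D,\qquad v^j:=\xi^j-\overline{\xi^j}\,\mathbf1,\qquad u^j:=p-v^j .$$
The vector $u^j$ has mean $\mu$, and $u^j_i-u^j_D\in\{0,\dots,2^j-1\}$. Hence
$$\|u^j-\mu\mathbf1\|_\infty\le2^j,\qquad u^0=\mu\mathbf1,\qquad v^n=0 . \tag{3}$$
For $j\ge1$ we have $k^{j-1}=2k^j+e^j$ with $e^j\in\{0,1\}^{D-1}$. Writing $|e|$ for the number of ones in $e$,
$$e^j_i=1\iff u^j_i-u^j_D\ge2^{j-1},\qquad v^{j-1}-v^j=2^{j-1}\Big((e^j,0)-\frac{|e^j|}{D}\mathbf1\Big). \tag{4}$$

The network has one *module* $(j,c)$ for every level $j\in\{0,\dots,n\}$ and every $c\in\{0,\dots,R-1\}^{D-1}$. The module is *active* if $c=k^j\bmod R$, so each level has exactly one active module. All modules are wired by the rules below, but we make claims only about the values in active ones. Module $(j,c)$ has an output $w_{j,c}$, and our goal is
$$w_{j,c}\in I_j:=I(p)-T(v^j)\qquad\text{whenever }(j,c)\text{ is active}. \tag{5}$$
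Since $(n,0)$ is active and $v^n=0$, the node $w_{n,0}$ is then the desired output.

*Step 1: Reading the cell index.* For $i<D$, module $(j,c)$ computes $\mu\pm z$, where
$$z:=(p_i-p_D-2^jc_i+2^{j-1}R)/D .$$
Both numbers are convex combinations of the coordinates of $p$ plus a constant. If the module is active, then $y_i=2^j(c_i+R\kappa)+\tau$ with an integer $0\le\kappa<2^n$ and $0\le\tau<2^j$. With $P:=2^jR/D$, this gives
$$z=(\kappa+\tfrac12)P+\tau/D\in[\kappa P+K2^j,\ (\kappa+1)P-K2^j].$$
By Lemmas II.7 and II.4, the active module obtains $(\mu,K2^j)$-signals for $k^j$. The given signals for $b$ are $(\mu,K2^j)$-signals too. At cost $O(S)$, the module can thus obtain such signals for anything that a circuit of size $O(S)$ computes from $(b,k^j)$.

*Step 2: Local coordinates.* Each module holds a vector, which equals $u^j$ if the module is active. At level $n$ this vector is $p$. Module $(j-1,c)$ computes signals for $k^j\bmod R$ from its signals for $k^{j-1}$. It uses them to select, coordinate by coordinate, the vector of the active module of level $j$. The selection is exact by (3) and Lemma II.5, since $2^j\le K2^{j-1}$. The module then subtracts $v^{j-1}-v^j$. By (4) this vector is a constant of the module, because $R$ is even and hence $e^j=c\bmod2$.

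*Step 3: Values on the walls.* Let $j\ge1$ and $i<D$. Obtain $u^{i,0}$ from $u^j$ by replacing coordinate $i$ with $u^j_D+2^{j-1}$. Obtain $u^{i,1}$ from $u^j$ by replacing coordinate $D$ with $u^j_i-2^{j-1}$. Put $p^{i,s}:=v^j+u^{i,s}$. By (4),
$$p^{i,s}\ge p\ \text{ if }s=e^j_i,\qquad p^{i,s}\le p\ \text{ if }s\ne e^j_i . \tag{6}$$
We claim that the active module of level $j$ can compute numbers
$$\gamma_{i,s}\in I(p^{i,s})-T(v^j),\qquad i<D,\ s\in\{0,1\}. \tag{7}$$

Fix $i$ and $s$. Let $q\in\mathbb R^{D-1}$ list the coordinates of $u^j$ that were not replaced, with $2^j$ added to all but the last. Then $q\in X_{j+1}^{D-1}$, and all coordinates of $q$ are within $2^{j+1}$ of $\mu$. Moreover $u^{i,s}=E(q)$, where the map $E:\mathbb R^{D-1}\to\mathbb R^D$ depends only on $(j,i,s)$, and each coordinate of $E(q)$ is a coordinate of $q$ plus an integer of modulus at most $2^{j+1}$.

Consider the family
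$$T'_{b,k}:=T_b\big(2^j(k,0)+E(\cdot)\big),\qquad k\in\{0,\dots,2^{n-j}-1\}^{D-1}.$$
It satisfies the hypotheses of the proposition with $(D-1,j+1)$ in place of $(D,n)$, for the following reasons.

- Each $T'_{b,k}$ is homogeneous, and $T'_{b,k^j}$ lies between the topical functions $F_\pm(\xi^j+E(\cdot))$.
- On arguments of sup-norm at most $K_{D-1}2^{j+1}$, it calls $T_b$ at a point of sup-norm at most $(2K_{D-1}+3)2^n=K2^n$. It thus has a circuit of size $O(S)$.
- The signals from Step 1 are $(\bar q,K_{D-1}2^{j+1})$-signals for $(b,k^j)$, since $|\bar q-\mu|\le2^{j+1}$.

The induction hypothesis yields a number in
$$I':=I(\xi^j+u^{i,s})-T(\xi^j+E(0))=I(p^{i,s})-T(v^j+E(0)).$$
The interval in (7) is $I'+\Delta$, where the integer $\Delta:=T(\xi^j+E(0))-T(\xi^j)$ is available by Step 1. The coordinates of $E(q)-E(0)$ and of $u^{i,s}$ are within $2^{j+1}$ of $\mu$. By (2), both $I'$ and $I'+\Delta$ therefore meet $[\mu-2^{j+1},\mu+2^{j+1}]$. As $K\ge6$, Lemma II.6 applies with $h=2^{j+1}$ and gives (7).

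Since $F_\pm$ preserve order, (6) and (7) imply
$$\gamma_{i,s}\ge\min I_j\ \text{ if }s=e^j_i,\qquad \gamma_{i,s}\le\max I_j\ \text{ if }s\neq e^j_i . \tag{8}$$

*Step 4: Assembly.* Set $w_{0,c}:=\mu$. Then (5) holds for $j=0$ by (2) and (3). Let $j\ge1$. For every $e\in\{0,1\}^{D-1}$, module $(j,c)$ applies Lemma II.6, with $h=2^j$, to the number and the integer
$$w_{j-1,\,(2c+e)\bmod R}-2^{j-1}|e|/D,\qquad \Delta_e:=T\big(\xi^j+2^{j-1}(e,0)\big)-T(\xi^j).$$
Call the result $\widetilde w_e$, and define
$$w_{j,c}:=\max_{e\in\{0,1\}^{D-1}}\min\big(\widetilde w_e,\ \gamma_{1,e_1},\dots,\gamma_{D-1,e_{D-1}}\big). \tag{9}$$

Suppose that $(j,c)$ is active and that (5) holds at level $j-1$. For $e=e^j$, module $(j-1,(2c+e)\bmod R)$ is active. The number passed to Lemma II.6 thus lies in $I'':=I_{j-1}-2^{j-1}|e|/D$. By (4) and homogeneity, $I''+\Delta_e=I_j$. Both intervals meet $[\mu-2^j,\mu+2^j]$ by (2) and (3), so $\widetilde w_e\in I_j$. By the first part of (8), the term $e=e^j$ of (9) lies in $I_j$.

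Every other term involves some $\gamma_{i,e_i}$ with $e_i\ne e^j_i$. By the second part of (8) it is at most $\max I_j$, whatever the inactive modules compute. This proves (5).

*Step 5: Size.* There are $(n+1)R^{D-1}=O(n)$ modules. Each contains at most $2(D-1)$ networks from the induction hypothesis, of size $O(n^{D-2}S)$, and $O(S)$ further nodes and edges. The total is $O(n^{D-1}S)$. ∎

## IV. Lipschitz functions with small circuits have small certified networks

In this section and the next we fix a *rational polyhedral norm*
$$\|x\|=\max_{1\le i\le D}\langle a_i,x\rangle,\qquad a_i\in\mathbb Q^d,$$
and let $A$ be the matrix with rows $a_i$. Each row satisfies $\|a_i\|_*\le1$. We can take $D=2d$ for $\ell_\infty$ and $D=2^d$ for $\ell_1$. Lipschitz constants refer to this norm.

**Theorem IV.1.** *Let $g:\Gamma_n\to2^{-n}\mathbb Z$ be computed by a circuit of size $S$. Then there is a certified network $\Psi$ with $\mathcal M(\Psi)\le Cn^{D-1}S$ such that, for all 1-Lipschitz $f_\pm:[0,1]^d\to\mathbb R$ with $f_-\le g\le f_+$ on $\Gamma_n$,*
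$$f_--C2^{-n}\le\Psi\le f_++C2^{-n}\qquad\text{on }[0,1]^d .$$

The function $g$ itself need not be Lipschitz, and one network serves all pairs $f_\pm$. Section V uses both facts.

To apply Proposition III.2, we must extend a function of $x$, viewed as a function of $Ax$, to all of $\mathbb R^D$. The usual extension formulas optimize over the whole domain and do not yield small circuits. We show that a bounded number of evaluations suffices.

For $y=(t,z)\in\mathbb R\times\mathbb R^d$, put $By:=t\mathbf1+Az$, and write $y\preceq y'$ if $By\le By'$. Equivalently,
$$(t,z)\preceq(t',z')\iff\|z-z'\|\le t'-t. \tag{10}$$
For a function $f$, put $\widehat f(t,z):=t+f(z)$. If $f$ is 1-Lipschitz, then $\widehat f$ is nondecreasing for $\preceq$. For a polyhedron $P\subseteq\mathbb R^{1+d}$, let $Y(P)$ be the finite set of averages of $d+2$ vertices of $P$, with repetitions allowed.

**Lemma IV.2.** *Let $P^-,P^+\subseteq\mathbb R^{1+d}$ be polyhedra, each with at least one vertex. Let $p\in\mathbb R^D$ satisfy $By^-\le p\le By^+$ for all $y^\pm\in P^\pm$. Then:*

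1. *For every $y\in P^-$ there is $y^-\in Y(P^-)$ such that $y\preceq(y^-+y^+)/2$ for all $y^+\in P^+$.*
2. *For every $y\in P^+$ there is $y^+\in Y(P^+)$ such that $(y^-+y^+)/2\preceq y$ for all $y^-\in P^-$.*

*Proof.* Let $m:=d+2$ and $y\in P^-$. A polyhedron with a vertex is the sum of the convex hull of its vertices and its recession cone [18, Chapter 8]. By Carathéodory's theorem,
$$y=\sum_{l=1}^m\lambda_ly_l+w,$$
where the sum is a convex combination of vertices and $w$ is a recession direction. Since $B$ is bounded above on $P^-$, we have $Bw\le0$.

As $\sum_l\lfloor2m\lambda_l\rfloor\ge m$, there are integers $0\le m_l\le2m\lambda_l$ with sum $m$. Put $y^-:=\sum_l(m_l/m)y_l\in Y(P^-)$. The vectors $p-By_l$ are nonnegative, so
$$p-By^-\le2\sum_l\lambda_l(p-By_l)\le2(p-By).$$
Consequently $By\le(By^-+p)/2\le B(y^-+y^+)/2$ for every $y^+\in P^+$. The second statement follows by changing all signs. ∎

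Let $Q=[0,N]^d$ with $N>0$. For $p\in\mathbb R^D$, put
$$P^-(p):=\{y\in\mathbb R\times Q:By\le p\},\qquad P^+(p):=\{y\in\mathbb R\times Q:By\ge p\}.$$
These polyhedra are nonempty and contain no line, so they have vertices. For $g:Q\to\mathbb R$, define
$$G(p):=\max_{y^-\in Y(P^-(p))}\ \min_{y^+\in Y(P^+(p))}\ \widehat g\Big(\frac{y^-+y^+}2\Big). \tag{11}$$

**Lemma IV.3.** *We have $G(p+t\mathbf1)=G(p)+t$ for all $t\in\mathbb R$. If $f_-\le g\le f_+$ on $Q$ with $f_\pm$ 1-Lipschitz, then there are topical $F_\pm$ with $F_-\le G\le F_+$ and $F_\pm(Ax)=f_\pm(x)$ for all $x\in Q$.*

*Proof.* The first claim follows from $P^\pm(p+t\mathbf1)=P^\pm(p)+(t,0)$. Define
$$F_-(p):=\sup_{y\in P^-(p)}\widehat f_-(y),\qquad F_+(p):=\inf_{y\in P^+(p)}\widehat f_+(y).$$
Given $y\in P^-(p)$, choose $y^-$ by part 1 of Lemma IV.2. For every $y^+\in P^+(p)$,
$$\widehat g\big(\tfrac12(y^-+y^+)\big)\ge\widehat f_-\big(\tfrac12(y^-+y^+)\big)\ge\widehat f_-(y).$$
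Hence $G\ge F_-$. Given $y\in P^+(p)$, part 2 shows in the same way that every inner minimum in (11) is at most $\widehat f_+(y)$. Hence $G\le F_+$. In particular, $F_\pm$ are finite.

As $p$ increases, $P^-(p)$ grows and $P^+(p)$ shrinks. Together with the translation identity, this shows that $F_\pm$ are topical. Finally, for $x\in Q$, the point $(0,x)$ is the $\preceq$-largest element of $P^-(Ax)$ and the $\preceq$-smallest element of $P^+(Ax)$. Thus $F_\pm(Ax)=f_\pm(x)$. ∎

*Proof of Theorem IV.1.* We measure arguments and values in units of $2^{-n}$. The domain is then $Q=[0,N]^d$ with $N=2^n$, the function $g$ maps $Q\cap\mathbb Z^d$ to $\mathbb Z$, and we must achieve error $O(1)$. Let $C_0:=\max\{\|z\|:\|z\|_\infty\le1\}$, and extend $g$ to $Q$ by $g(z):=g(\lfloor z\rfloor)$. Then $f_--C_0\le g\le f_++C_0$ on $Q$.

Define $G$ by (11) and set $T:=\lfloor G\rfloor$ on $\mathbb Z^D$. By Lemma IV.3, $T$ is homogeneous. It lies between two topical functions whose values at $Ax$ are $f_-(x)-C_0-1$ and $f_+(x)+C_0$.

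For $\|p\|_\infty=O(N)$, the function $T$ has a circuit of size $O(S)$. Indeed, the constraint matrices of $P^\pm(p)$ are fixed and rational. Every vertex is therefore one of a fixed finite list of rational linear functions of $(p,N)$, and linear inequalities decide which members of the list are feasible. Thus (11) requires $O(1)$ evaluations of $g$ and $O(1)$ arithmetic operations of linear size.

Let $\nu$ be a common denominator of the entries of $A$. Choose $n'=n+O(1)$, $n'\ge n$, with $2^{n'-1}>2C_0N$, and put $o:=2^{n'-1}(1,\dots,1,0)$. Then $Ax+o\in X_{n'}^D$ for all $x\in Q\cap\nu\mathbb Z^d$. Apply Proposition III.2 with $m=0$ to $T(\cdot-o)$, feed the resulting network with $Ax+o$, and add the constant $T(-o)$ to its output. This gives a certified network $\Psi$ of size $O(n^{D-1}S)$, independent of $f_\pm$, with
$$f_--C_0-1\le\Psi\le f_++C_0\qquad\text{on }Q\cap\nu\mathbb Z^d .$$
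Every point of $Q$ is within $\nu C_0$ of this set, and $\Psi$ and $f_\pm$ are 1-Lipschitz. The bounds therefore extend to $Q$ with an additional error of $2\nu C_0$. ∎

Taking $f_\pm=f\pm2^{1-n}$, and using Lemma A.1 for the converse, we find that certified networks and circuits are equally efficient up to polylogarithmic factors.

**Corollary IV.4.** *Let $f:[0,1]^d\to\mathbb R$ be 1-Lipschitz with $f(0)=0$.*

1. *If a circuit of size $S$ with values in $2^{-n}\mathbb Z$ approximates $f$ within $2^{1-n}$ on $\Gamma_n$, then a certified network of size $Cn^{D-1}S$ approximates $f$ uniformly within $C2^{-n}$.*
2. *If a certified network of size $M$ approximates $f$ uniformly within $2^{-n}$, then there is such a circuit of size $CM(n+\log M)^2$.*

Approximation results for unconstrained ReLU networks now carry over as well.

**Corollary IV.5.** *Let $n\ge2$ and $k\in\mathbb N$. Suppose that a 1-Lipschitz $f:[0,1]^d\to\mathbb R$ is uniformly approximated within $2^{-n}$ by a ReLU network of depth $L$ with $M\le2^{kn}$ nonzero weights, all of modulus at most $2^{kn}$. Then a certified network of size $Ck^2L^3n^{D+1}M$ approximates $f$ uniformly within $C2^{-n}$.*

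*Proof.* Put $b:=3kLn$. The quantization lemma of Elbrächter, Perekrestenko, Grohs, and Bölcskei [13, Lemma VI.8] states that, under these assumptions, rounding every weight to a nearest element of $2^{-b}\mathbb Z\cap[-2^b,2^b]$ changes the output by at most $2^{-n}$ on $[-1,1]^d$. By Lemma A.2, a circuit of size $O(Mk^2L^3n^2)$ evaluates the rounded network on $\Gamma_n$. Round its output to $2^{-n}\mathbb Z$ and apply Theorem IV.1 with $f_\pm=f\pm3\cdot2^{-n}$. ∎

**Remark IV.6.** For ReLU networks of polylogarithmic depth and polynomially bounded weights, the overhead in Corollary IV.5 is polylogarithmic in the inverse accuracy. This remains true without skip connections. When the values of $g$ have $O(n)$ bits, the network of Theorem IV.1 consists of $O(n^{D-1})$ simulated copies of the circuit and $O(n^D)$ further nodes. A circuit of depth $\Lambda$ thus gives a network of depth $O(n^{D-1}(\Lambda+n))$, and Remark II.2 applies.

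## V. Robust classifiers can be certified at the same radius

A *classifier* is any function $\chi:[0,1]^d\to\{-1,1\}$. A point $x$ is *$r$-robust* if $\chi(x')=\chi(x)$ for all $x'\in[0,1]^d$ with $\|x'-x\|\le r$.

The signed distance to the decision boundary would be an ideal certificate, but it can be hard to compute even when $\chi$ is easy. Theorem IV.1 asks for less. It suffices to find an easily computed function that lies above a cone at every robust positive point and below a cone at every robust negative point. Lemma IV.2 provides one without deciding which points are robust.

**Theorem V.1.** *Let $\chi$ be a classifier whose restriction to $\Gamma_n$ is computed by a circuit of size $S$, and let $0<r\le\operatorname{diam}[0,1]^d$. Then there is a certified network $\Psi$ with $\mathcal M(\Psi)\le Cn^DS$ such that*
$$\chi(x)\Psi(x)\ge r-C2^{-n}\qquad\text{for every }r\text{-robust }x\in[0,1]^d .$$

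*Proof.* We again use units of $2^{-n}$, with $Q$ and $C_0$ as before. Put $\rho:=\lfloor2^nr-C_0\rfloor$. If $\rho<0$, then $\Psi=0$ suffices. Otherwise, every robust point $z$ satisfies
$$\chi(\lfloor h\rfloor)=\chi(z)\qquad\text{for all }h\in Q\text{ with }\|h-z\|\le\rho. \tag{12}$$
For $x\in Q\cap\mathbb Z^d$ and an integer $s\in[-\rho,\rho]$, consider the nonempty polytopes
$$P^-:=\{-\rho\}\times\{z\in Q:\|z-x\|\le\rho+s\},\qquad P^+:=\{\rho\}\times\{z\in Q:\|z-x\|\le\rho-s\}.$$
By (10), they satisfy the hypothesis of Lemma IV.2 with $p=B(s,x)$. The midpoint of $y^-\in P^-$ and $y^+\in P^+$ has the form $(0,h(y^-,y^+))$ with $h(y^-,y^+)\in Q$. Say that $s$ *passes* if
$$\exists\,y^+\in Y(P^+)\quad\forall\,y^-\in Y(P^-):\qquad\chi(\lfloor h(y^-,y^+)\rfloor)=1,$$
and that it *fails* otherwise. As in the proof of Theorem IV.1, a circuit of size $O(S)$ decides this from $(x,s)$. The test has two properties.

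(a) If a robust point $z$ with $\chi(z)=1$ satisfies $\|z-x\|\le\rho-s$, then $s$ passes. Indeed, part 2 of Lemma IV.2 gives $y^+$ with $(0,h(y^-,y^+))\preceq(\rho,z)$ for all $y^-$. Now use (10) and (12).

(b) If a robust point $z$ with $\chi(z)=-1$ satisfies $\|z-x\|\le\rho+s$, then $s$ fails. Here part 1 gives $y^-$ with $(-\rho,z)\preceq(0,h(y^-,y^+))$ for all $y^+$, and (10) and (12) apply again.

Declare that $-\rho-1$ passes and that $\rho+1$ fails. Bisection, always keeping a lower endpoint that passes and an upper endpoint that fails, finds an integer $g(x)\in[-\rho-1,\rho]$ such that $g(x)$ passes and $g(x)+1$ fails. This does not require the test to be monotone in $s$. It uses $O(n)$ tests, so $g$ has a circuit of size $O(nS)$.

By (a), (b), and the conventions at the endpoints, for all $x\in Q\cap\mathbb Z^d$,
$$\begin{aligned}\rho-1-\|x-z\|&\le g(x)\le\rho&&\text{if $z$ is robust and }\chi(z)=1,\\ -\rho-1&\le g(x)\le\|x-z\|-\rho&&\text{if $z$ is robust and }\chi(z)=-1 .\end{aligned}$$
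All four bounds are 1-Lipschitz functions of $x$. Let $\Psi$ be the network that Theorem IV.1 associates with $g$. It has size $O(n^DS)$ and satisfies all these bounds on $Q$ up to an error $O(1)$. Evaluating at $x=z$ gives $\chi(z)\Psi(z)\ge\rho-O(1)$ for every robust $z$. ∎

Consequently, under every distribution of labeled points, the certified accuracy of $\Psi$ at any radius below $r-C2^{-n}$ is at least the true robust accuracy of $\chi$ at radius $r$. If $\chi$ is the sign of a ReLU network with weights of finite precision, Lemma A.2 bounds $S$ in terms of that network.

**Remark V.2.** For several classes, apply the theorem to each class against the rest. At a robust point the correct score then exceeds all others by at least $2(r-C2^{-n})$, which certifies the same radius.

Arbitrary norms can be treated at the price of a fixed relative loss.

**Corollary V.3.** *For every norm on $\mathbb R^d$ and every $\eta\in(0,1)$, there are $C$ and $D$, depending also on $\eta$, such that Theorem V.1 holds for this norm with margin $(1-\eta)r-C2^{-n}$.*

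*Proof.* A sufficiently fine finite symmetric set of rational points in the dual unit ball defines a rational polyhedral norm with $(1-\eta)\|\cdot\|\le\|\cdot\|'\le\|\cdot\|$. A point that is $r$-robust for $\|\cdot\|$ is $(1-\eta)r$-robust for $\|\cdot\|'$. A network certified for $\|\cdot\|'$ is certified for $\|\cdot\|$. ∎

## VI. Impossibility results

We finally show that two restrictions in Theorem V.1 are necessary. The first concerns the norm. The difficulty of certifying curved boundaries with piecewise linear networks was pointed out in [10]. The following bound quantifies it through the classical estimate for caps of a curved convex body.

**Proposition VI.1.** *Let $d\ge2$, $1<p<\infty$, and $r=1/8$. There is $c>0$ such that for every $n\ge4$ some classifier $\chi$, with circuits of size $n^{O(1)}$ on $\Gamma_n$, has the following property. If $2^{-n}\le\delta\le1/16$ and a network certified for $\ell_p$ satisfies $\chi\Psi\ge r-\delta$ at all $r$-robust points, then $\mathcal M(\Psi)\ge c\,\delta^{-(d-1)/2}$.*

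*Proof.* Let $x_0$ be the center of the cube. Take $\chi(x)=1$ for $\|x-x_0\|_p\le r$ and $\chi(x)=-1$ for $\|x-x_0\|_p\ge r+2^{-n}$. Since the norm can be evaluated to accuracy $2^{-n-2}$ by circuits of size $n^{O(1)}$, the remaining values can be chosen so that $\chi$ has such circuits on $\Gamma_n$.

For every unit vector $v$, the points $x_0$ and $x_0+(2r+2^{-n})v$ lie in the cube, are $r$-robust, and have opposite labels. By (1), some $a$ in the first layer satisfies
$$|\langle a,v\rangle|\ge\frac{2r-2\delta}{2r+2^{-n}}\ge1-12\delta .$$
Consider unit vectors $v,v'$ with all coordinates at least $1/(2d)$. Suppose that they satisfy this inequality with the same $a$ and the same sign. Since $\|a\|_*\le1$ and $t\mapsto t^p$ is strongly convex on $[1/(2d),1]$,
$$1-12p\delta\le\|(v+v')/2\|_p^p\le1-c'\|v-v'\|_2^2$$
for a constant $c'>0$. Hence $\|v-v'\|_2\le C\sqrt\delta$. The vectors considered contain a fixed nonempty open subset of the sphere, and covering it by sets of diameter $C\sqrt\delta$ requires $\Omega(\delta^{-(d-1)/2})$ sets. Each first-layer node accounts for at most two of them. ∎

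Together with Theorem V.1, this settles all $\ell_p$-norms in dimension $d\ge2$. For the architecture of Definition II.1, an additive loss $\delta$ can be achieved with overhead polylogarithmic in $1/\delta$ if and only if $p\in\{1,\infty\}$. The proposition does not address networks whose hidden layers are constrained in other norms.

The second restriction is that $\Psi$ may disagree with $\chi$ at points that are not robust.

**Proposition VI.2.** *Let $d=1$ and $c,C>0$. Suppose that for all $\chi,n,S,r$ as in Theorem V.1 there is a certified network of size $S^{O(1)}$ with $\chi\Psi\ge cr-C2^{-n}$ at all $r$-robust points and $\chi\Psi\ge-C2^{-n}$ on $\Gamma_n$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Consider a language in NP. After padding, instances $y$ and witnesses $w$ are integers in $\{0,\dots,2^m-1\}$, with $m\ge2$. Put $n:=3m$, $r:=2^{-m-1}$, and $x_y:=(y+\frac12)2^{-m}$. Let $\chi=-1$ exactly at the points $x_y+w2^{-3m}$ for which $w$ is a witness for $y$. Then $S=m^{O(1)}$.

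If $y$ has a witness, the Lipschitz property gives $\Psi(x_y)\le2^{-2m}+C2^{-3m}$. Otherwise $x_y$ is $r$-robust with label $1$, and $\Psi(x_y)\ge c2^{-m-1}-C2^{-3m}$. Clip $\Psi$ to $[-1,1]$ and apply Lemma A.1. For large $m$, the resulting polynomial-size circuit distinguishes the two cases. ∎

In particular, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, a single small network cannot serve all radii $r\ge0$ at once, even up to a constant factor.

## Appendix A. Evaluation of networks by circuits

**Lemma A.1.** *Let $\Psi$ be a certified network of size $M$ with $|\Psi(0)|\le1$. Then a circuit of size $CM(n+\log M)^2$ computes a function $g:\Gamma_n\to2^{-n}\mathbb Z$ with $|g-\Psi|\le2^{-n}$ on $\Gamma_n$.*

*Proof.* Replace the function $u$ at each node by $\widetilde u:=u-u(0)$. By (1), $|\widetilde u|\le C_0$ on the cube, where $C_0$ is its diameter. Affine nodes lose their biases. A maximum node becomes $\max(\widetilde u_1+b_1,\widetilde u_2+b_2)$ with $\max(b_1,b_2)=0$, and an offset below $-2C_0$ can be raised to $-2C_0$ without changing the function on the cube. Minimum nodes are treated symmetrically. All parameters and values are now bounded by a constant.

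Evaluate in fixed-point arithmetic with resolution $\varepsilon$, rounding weights toward zero. Each node and edge contributes an error $O(\varepsilon)$, and no node amplifies earlier errors. The total error is thus $O(M\varepsilon)$. It is at most $2^{-n-1}$ with $n+\log M+O(1)$ bits, including the final addition of $\Psi(0)$. Round the result to $2^{-n}\mathbb Z$. Each node and edge costs $O((n+\log M)^2)$ gates. ∎

**Lemma A.2.** *Let $\Phi$ be a ReLU network of depth $L$ with $M\ge1$ nonzero weights and biases, all in $2^{-b}\mathbb Z\cap[-2^b,2^b]$ for an integer $b\ge1$. Then a circuit of size $CMb\,(n+L(b+\log M))$ evaluates $\Phi$ exactly on $\Gamma_n$.*

*Proof.* The values in layer $l$ are multiples of $2^{-n-lb}$ of modulus at most $(M2^b)^l$. They therefore have $O(n+L(b+\log M))$ bits. The evaluation takes $O(M)$ additions, sign tests, and multiplications by $O(b)$-bit numbers. If sums are arranged in balanced trees, the depth of the circuit is polynomial in $n$, $L$, $b$, and $\log M$. ∎
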